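# Random Covering by Heterogeneous Sets in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dvoretzky's problem of covering the $d$-dimensional torus by independent random sets of varying sizes, which Shepp solved for $d=1$ in 1972. We solve it in every dimension for balls, for convex sets of bounded eccentricity, and for arbitrary convex sets with uniformly random orientations. A compact set is covered if and only if it has zero capacity for the kernel given by the second moment of a likelihood ratio. For balls with nonincreasing volumes $v_n$ and surface areas $a_n$, the torus is covered if and only if $\sum_n v_ne^{v_1+\dots+v_n}(a_1+\dots+a_n)^{-d}=\infty$. We also solve the corresponding Poisson covering problem in $\mathbb R^d$.

**MSC2020:** Primary 60D05; secondary 31C15, 62G10.

**Keywords:** Dvoretzky covering, capacity, second moment method, scan statistic.

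## 1. Introduction

Let $g_1,g_2,\dots$ be open sets with volumes $v_1,v_2,\dots$. Place them at independent uniform positions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, possibly after independent random rotations, and call the resulting sets $G_1,G_2,\dots$. Let $U_N$ be the complement of $G_1\cup\dots\cup G_N$, and let $U=\bigcap_NU_N$. A nonempty compact set $K$ is *covered* if each of its points lies in infinitely many $G_n$. Dvoretzky's problem [6] is to determine when this happens almost surely.

The problem can be read as the detection of a planted hole. Having observed $G_1,\dots,G_N$, we test

$$
\begin{aligned}
H_0:&\quad\text{the sets have the law }\mathbb P\text{ described above},\\
H_1:&\quad\text{for some }x\in K\text{ they have the law }\mathbb P_x=\mathbb P(\,\cdot\mid x\in U_N).
\end{aligned}\tag{1}
$$

A test $\psi$ has risk $\mathbb P(\psi=1)+\sup_{x\in K}\mathbb P_x(\psi=0)$. The test that rejects when it finds a hole in $K$ has risk exactly $\mathbb P(K\cap U_N\ne\emptyset)$. For a probability measure $\sigma$ on $K$, put

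$$
\gamma_n(x,y)=\mathbb P(x,y\in G_n),\qquad k=\exp\sum_{n\ge1}\gamma_n,\qquad I(\sigma)=\iint k\,d\sigma\,d\sigma,\qquad \operatorname{Cap}(K)=\frac1{\inf_\sigma I(\sigma)}.
$$

We write $k_N$ and $I_N$ when the sum stops at $N$. It is classical that positive capacity prevents covering. We prove the converse for a wide class of sets, and derive from it an explicit criterion for covering the torus.

For arcs of decreasing lengths, Shepp [16] showed that the circle is covered if and only if $\sum n^{-2}e^{v_1+\dots+v_n}=\infty$. He also solved Mandelbrot's Poisson version on the line [17]. Kahane [11] proved the capacity criterion in dimension one and extended it to homothetic simplices in higher dimensions. These proofs use a Markov property that balls lack when $d\ge2$. Partial results in higher dimensions are due to El Hélou [7], and Janson [9] treated small identically distributed sets. For Poisson balls, Biermé and Estrade [1] gave a necessary condition and a sufficient condition that do not match. Broman, Jonasson and Tykesson [4] decided the critical scale-invariant case. The higher-dimensional problem is recorded as open in [10], and we know of no earlier necessary and sufficient condition for balls with $d\ge2$.

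Our approach resembles the scheme by which Yuan and Shang [18], extending [3], locate a detection boundary in a heterogeneous hypergraph. They average the likelihood ratio over the unknown location and express its second moment through the overlap of two locations. They remove the troublesome overlaps by truncation, and match the result with a scan over subsets of all sizes. Our argument for (1) also has a second moment and a scan, with a different truncation. Theirs restricts the likelihood ratio to an event. Ours replaces each set by a Poisson cloud of smaller boxes with the same expected volume, which removes its long-range overlaps. Up to constant factors, this can only make holes more likely and does not decrease the second moment. For boxes, a scan of local likelihood ratios gives the matching bound.

Section 2 establishes the covering boundary for general independent sets. Section 3 gives explicit criteria for convex sets, on the torus and in the Poisson model. Three lemmas used along the way are proved in Section 4.

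## 2. Covering boundary for independent sets

In this section the $G_n$ are independent random open subsets of a compact set $\mathcal X\subset\mathbb R^m$, and the definitions above are unchanged. Assume that

$$
\mathbb P(x\in G_n)=v_n\le\tfrac12\quad\text{for all }x\in\mathcal X,\qquad \tau:=\sum_nv_n^2<\infty.\tag{2}
$$

The first result is the classical second moment bound, which goes back to Billard [2].

**Theorem 2.1.** *Under (2), every nonempty compact $K\subset\mathcal X$ satisfies $\mathbb P(K\cap U\neq\emptyset)\ge e^{-6\tau}\operatorname{Cap}(K)$. Every test for (1) has risk at least $e^{-6\tau}\operatorname{Cap}(K)/4$.*

*Proof of Theorem 2.1.* The likelihood ratio of $\mathbb P_x$ is $L_x=\mathbf 1\{x\in U_N\}/\prod_{n\le N}(1-v_n)$. Put $L=\int L_x\,\sigma(dx)$, so that $\mathbb EL=1$. Since $\gamma_n\le v_n$ and $(1-v)^{-2}\le1+6v$ on $[0,\frac12]$,

$$
\mathbb EL_xL_y=\prod_{n\le N}\Big(1+\frac{\gamma_n(x,y)-v_n^2}{(1-v_n)^2}\Big)\le e^{6\tau}k(x,y).
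$$

By Cauchy–Schwarz, $\mathbb P(K\cap U_N\ne\emptyset)\ge\mathbb P(L>0)\ge1/\mathbb EL^2\ge e^{-6\tau}/I(\sigma)$. By compactness, the events on the left decrease to $\{K\cap U\ne\emptyset\}$.

A test with error probabilities $\alpha$ and $\beta$ satisfies $1-\beta\le\mathbb E[L\psi]\le(\alpha\,\mathbb EL^2)^{1/2}$. Hence $\beta>1/2$ or $\alpha\ge1/(4\mathbb EL^2)$, which gives the second claim. ∎

We turn to the converse. For $r\in(0,\infty)^m$ and a nonempty compact set $A$, write

$$
\|z\|_r=\max_i\frac{|z_i|}{r_i},\qquad \|A\|_r=\max_{x,y\in A}\|x-y\|_r .
$$

Suppose there are a constant $\kappa\ge1$ and vectors $r_n\in(0,\infty)^m$ such that

$$
\mathbb P(A\subset G_n)\ge v_n\big(1-\kappa\|A\|_{r_n}\big)\quad\text{for all nonempty compact }A\subset\mathcal X,\tag{3}
$$

$$
\gamma_n(x,y)\le\frac{v_n}{1+\|x-y\|_{r_n}}\quad\text{for all }x,y\in\mathcal X.\tag{4}
$$

By (3), a set much smaller than $r_n$ falls inside $G_n$ almost as often as a point does. By (4), the overlap of two points decays on the same scale. The vectors $r_n$ are otherwise arbitrary, so sizes and proportions may vary freely with $n$.

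**Theorem 2.2.** *Under (2)–(4), every nonempty compact $K\subset\mathcal X$ satisfies*

$$
\mathbb P(K\cap U\ne\emptyset)\le(224\,m\kappa)^me^{2\tau}\operatorname{Cap}(K).
$$

Theorems 2.1 and 2.2 determine the probability of a hole up to a factor independent of $K$. In particular, the risk in (1) can be made to vanish as $N\to\infty$ exactly when $\operatorname{Cap}(K)=0$. Step 2 of the proof adapts the method of Khoshnevisan and Shi [12] for the Brownian sheet, which rests on Cairoli's inequality [5].

*Proof of Theorem 2.2.* Let $w$ be a finite measure on $(0,\infty)^m$ with total mass $|w|$. Consider the Poisson process of open boxes $\prod_i(b_i,b_i+r_i)\subset\mathbb R^m$ with intensity

$$
\Lambda(db,dr)=\frac{db\;w(dr)}{r_1\cdots r_m},
$$

and let $D(w)$ be their union. If $A$ has width $\alpha_i$ in coordinate $i$, the expected number of boxes containing $A$ is

$$
\Phi_w(A)=\int\prod_i(1-\alpha_i/r_i)_+\,w(dr).
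$$

Thus $\Phi_w(\{x\})=|w|$, and

$$
\int(1-m\|A\|_r)_+\,w(dr)\le\Phi_w(A)\le\int(1-\|A\|_r)_+\,w(dr).\tag{5}
$$

*Step 1: replacement by boxes.* Fix $N$. Let $w_n$ be the point mass of weight $v_n$ at $r_n/\kappa$, and let $w=\sum_{n\le N}w_n$. By (3) and (5),

$$
\mathbb P(A\not\subset G_n)\le1-\Phi_{w_n}(A)\le e^{-\Phi_{w_n}(A)}.
$$

Since $e^{v_n}\le2$, Lemma 4.1 gives

$$
\mathbb P(K\cap U_N\ne\emptyset)\le e^{2\tau}\,\mathbb P\big(K\not\subset D(w)\big).\tag{6}
$$

*Step 2: the scan.* We show that for every finite $w$ and nonempty compact $K\subset\mathbb R^m$ there is a probability measure $\sigma$ on $K$ such that

$$
\mathbb P\big(K\not\subset D(w)\big)\cdot J\le16^m,\qquad J:=\iint h\,d\sigma\,d\sigma,\quad h(x,y):=e^{\Phi_w(\{x,y\})}.\tag{7}
$$

Let $Z=K\setminus D(w)$ and $q=\mathbb P(Z\ne\emptyset)>0$. When $Z\ne\emptyset$, let $X$ be its lexicographically first point. Take $\sigma$ to be the law of $X$ given $Z\neq\emptyset$. The averaged likelihood ratio of the box model is $L=e^{|w|}\sigma(Z)$, and $\mathbb EL^2=J\le e^{|w|}$.

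For $t\in\mathbb R^m$, let the window $W_t$ consist of the boxes with $b_i<t_i$ for all $i$. Define

$$
M_t=\int\mathbf 1\{\text{no box of the process in }W_t\text{ contains }y\}\;e^{\Lambda\{B\in W_t\,:\,y\in B\}}\,\sigma(dy).
$$

This is the conditional expectation of $L$ given the process in $W_t$, that is, the likelihood ratio of the data in that window.

Let $\mathcal F^i_s$ be generated by the boxes with $b_i<s$. A Poisson process is independent on disjoint regions. Hence conditioning on the process in $W_t$ is the composition of the conditional expectations given $\mathcal F^1_{t_1},\dots,\mathcal F^m_{t_m}$. With $\mathcal M_iY=\sup_{s\in\mathbb Q}\mathbb E[Y\mid\mathcal F^i_s]$, we obtain almost surely

$$
\sup_{t\in\mathbb Q^m}M_t\le\mathcal M_1\cdots\mathcal M_mL.
$$

If rational vectors $t'$ increase to $t$, then $W_{t'}\uparrow W_t$, and $M_{t'}\to M_t$ by bounded convergence. So the supremum may be taken over all of $\mathbb R^m$. Applying Doob's inequality $m$ times gives $\|\sup_tM_t\|_2\le2^mJ^{1/2}$.

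Now suppose that $t\in Z$ and $y\ge t$ coordinatewise. The boxes in $W_t$ containing $y$ are exactly the boxes containing both $t$ and $y$. The process has no such box, because $t\in Z$. Therefore

$$
M_t\ge\int_{\{y\ge t\}}h(t,y)\,\sigma(dy)\qquad\text{for every }t\in Z.
$$

Repeat the construction for each of the $2^m$ orientations of the axes, and let the scan statistic $T$ be the sum of the resulting suprema. Then $\|T\|_2\le4^mJ^{1/2}$. On $\{Z\ne\emptyset\}$ we have $T\ge\int h(X,y)\,\sigma(dy)$. Consequently,

$$
16^mJ\ge\mathbb ET^2\ge q\int\Big(\int h(x,y)\,\sigma(dy)\Big)^2\sigma(dx)\ge qJ^2,
$$

which proves (7).

*Step 3: return to the original kernel.* Let $\sigma_N$ be the measure that (7) provides for the $w$ of Step 1. By (5),

$$
h(x,y)\ge\exp\sum_{n\le N}v_n\big(1-m\kappa\|x-y\|_{r_n}\big)_+ .
$$

Apply Lemma 4.2 to the measure $\sum_{n\le N}v_n\delta_{r_n}$ with $\eta=m\kappa$. Together with (4), it gives $I_N(\sigma_N)\le(14m\kappa)^mJ$. We may assume that $p:=\mathbb P(K\cap U\ne\emptyset)>0$. Then (6) and (7) yield

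$$
I_N(\sigma_N)\le(224\,m\kappa)^me^{2\tau}/p\qquad\text{for all }N.
$$

Let $\sigma$ be a weak subsequential limit of $\sigma_N$. Each $k_j$ is bounded, and it is lower semicontinuous by Fatou's lemma because the $G_n$ are open. Since $k_j\le k_N$ for $j\le N$, the same bound holds for $I_j(\sigma)$. By monotone convergence it holds for $I(\sigma)$, and the theorem follows. ∎

## 3. Explicit criteria for convex sets

Let the $g_n$ be nonempty open convex subsets of the ball of radius $1/4$ about the origin of $\mathbb R^d$. Denote their volumes, surface areas and inradii by $v_n$, $a_n$ and $\rho_n$. Let $G_n=\omega_n+\Theta_ng_n$ modulo $\mathbb Z^d$, with $\omega_n$ independent and uniform on $\mathbb T^d$. We treat two ways of placing the sets.

- **Scenario 1.** Each $\Theta_n$ is the identity. There is a constant $\lambda$ such that each $g_n$ contains a translate of $\lambda^{-1}R_n$, where $R_n$ is the smallest open axis-parallel box containing $g_n$.
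- **Scenario 2.** The $\Theta_n$ are uniform random rotations, independent of each other and of the $\omega_n$. The shapes are unrestricted.

Scenario 1 includes every sequence of *bounded eccentricity*, meaning $\sup_n\operatorname{diam}(g_n)/\rho_n<\infty$. Balls and similar copies of any fixed convex body are examples. It also includes axis-parallel boxes and ellipsoids of arbitrary proportions. We do not treat sets that are only translated and become arbitrarily elongated in arbitrary directions.

**Theorem 3.1.** *In either scenario, a nonempty compact set $K\subset\mathbb T^d$ is covered with probability one if $\operatorname{Cap}(K)=0$, and with probability zero otherwise. The torus is almost surely covered if and only if*

$$
\int_{[-1/2,1/2]^d}\exp\Big(\sum_n\mathbb E\,\big|\Theta_ng_n\cap(\Theta_ng_n+z)\big|\Big)\,dz=\infty.\tag{8}
$$

No monotonicity or summability of the volumes is assumed.

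*Proof of Theorem 3.1.* Represent differences on the torus by vectors $z\in[-\frac12,\frac12]^d$. Since $g_n$ lies in a ball of radius $1/4$, we have $v_n\le1/2$ and

$$
\gamma_n(x,y)=\mathbb E|\Theta_ng_n\cap(\Theta_ng_n+z)|,\qquad z=x-y.
$$

Given a nonempty compact $A\subset\mathbb T^d$, fix $x_0\in A$ and let $\tilde A$ be the preimage of $A-x_0$ in $[-\frac12,\frac12]^d$. Then

$$
\mathbb P(A\subset G_n)\ge\mathbb E|\{x:x+\tilde A\subset\Theta_ng_n\}|.
$$

Lemma 4.3 therefore gives (3) and (4) with $r_n=r(g_n)$, where coordinate distances are measured on the circle.

Embed $\mathbb T^d$ in $\mathbb R^{2d}$ by $x_i\mapsto(\cos2\pi x_i,\sin2\pi x_i)$. The larger of the two resulting coordinate differences lies between $2|z_i|$ and $7|z_i|$. Hence (3) and (4) hold in $\mathbb R^{2d}$ if we repeat each entry of $7r_n$ twice and multiply $\kappa$ by $4$.

Suppose first that $\sum v_n^2<\infty$. Theorems 2.1 and 2.2 show that $K\cap U=\emptyset$ almost surely if and only if $\operatorname{Cap}(K)=0$.

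Suppose next that $\sum v_n^2=\infty$. Put $c_0=4d^{5/2}$, and let $s_j\in[0,\infty]$ be the sum of those $v_n$ that are at least $c_02^{-j}$. Since $\sum v_n^2\le\sum_{j\ge1}c_02^{1-j}s_j$, we have $\limsup s_j/j=\infty$. By Lemma 4.3, $g_n$ lies in a slab of width $2d\rho_n$, so $v_n\le2d\rho_n$. By (13), a closed cube $Q$ of side $2^{-j}$ then satisfies

$$
\mathbb P(Q\subset G_n)\ge v_n/2\qquad\text{whenever }v_n\ge c_02^{-j}.
$$

Divide the torus into $2^{jd}$ such cubes. A union bound and Cauchy–Schwarz give, respectively,

$$
\mathbb P(U\ne\emptyset)\le2^{jd}e^{-s_j/2},\qquad I(\sigma)\ge2^{-jd}e^{s_j/2}\quad\text{for every }\sigma.
$$

So $U=\emptyset$ almost surely and all capacities vanish. The equivalence thus holds in this case too.

Deleting finitely many sets changes $k$ by a bounded factor. Hence $\operatorname{Cap}(K)=0$ implies that almost surely $K\subset\bigcup_{n\ge N}G_n$ for every $N$, so $K$ is covered. If $\operatorname{Cap}(K)>0$, covering has probability less than one, and hence zero by Kolmogorov's law.

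Finally, $k_N$ is continuous, translation invariant and positive semidefinite. Expanding its energy at $\sigma$ minus Lebesgue measure gives $I_N(\sigma)\ge\int k_N(0,z)\,dz$. So Lebesgue measure minimizes $I$, and $1/\operatorname{Cap}(\mathbb T^d)$ is the integral in (8). ∎

For sets of bounded eccentricity, and for randomly rotated sets, condition (8) depends only on volumes and surface areas.

**Theorem 3.2.** *Assume Scenario 2, or Scenario 1 with bounded eccentricity. Then $\mathbb T^d$ is almost surely covered if and only if*

$$
\int_0^1t^{d-1}e^{\varphi(t)}\,dt=\infty,\qquad\varphi(t)=\sum_n(v_n-ta_n)_+ .\tag{9}
$$

*If $v_n/a_n$ is nonincreasing, as it is for balls of nonincreasing radii, then (9) is equivalent to*

$$
\sum_{n\ge1}\frac{v_n\,e^{v_1+\dots+v_n}}{(a_1+\dots+a_n)^d}=\infty.\tag{10}
$$

When $d=1$ we have $a_n=2$, and summation by parts turns (10) into Shepp's condition. In any dimension, balls with $v_n=\frac1n-\frac\beta{n\log n}$ for large $n$ give terms of order $1/(n\log^\beta n)$. They cover the torus exactly when $\beta\le1$.

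Shepp's series itself is not the right criterion for $d\ge2$. For each large $j$, take $\lceil je^{j(j+1)/2}\rceil$ balls of volume $e^{-j(j+1)/2}$. The contribution of this block to (10) has order

$$
\int_0^j\frac{e^s\,ds}{(j+se^{j/d})^{d}}\asymp j^{-d}.
$$

These volumes cover the circle, but no torus of higher dimension.

*Proof of Theorem 3.2.* Convex bodies satisfy the standard inequalities $\rho_n/d\le v_n/a_n\le\rho_n$. Under our assumptions, every entry of $r(g_n)$ in Lemma 4.3 is comparable to $\rho_n$, hence to $v_n/a_n$, uniformly in $n$. By (11), the integrand in (8) is at least $e^{\varphi(C|z|_\infty)}$ for a constant $C$.

For an upper bound, use (12) and Lemma 4.2 with $\eta=1$ and $\sigma$ uniform on $[0,1]^d$. The density of $x-y$ is at most $1$, and it is at least $2^{-d}$ on $[-\frac12,\frac12]^d$. Applying the lemma to the first $N$ sets and letting $N\to\infty$, we bound the integral in (8) by

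$$
28^d\int_{[-1,1]^d}e^{\varphi(c|z|_\infty)}\,dz
$$

for some $c>0$. Since $\varphi$ is nonincreasing, a change of scale shows that (8) and (9) are equivalent.

Now let $v_n/a_n$ be nonincreasing. Put $V_n=\sum_{i\le n}v_i$ and $S_n=\sum_{i\le n}a_i$, so that $\varphi(t)=\sup_{n\ge0}(V_n-tS_n)$. With $\Psi(t)=\sum_nv_ne^{V_n-tS_n}$, we claim that

$$
e^{\varphi(t)}\le1+\Psi(t),\qquad\Psi(2t)\le8e^{\varphi(t)}.
$$

The first inequality follows from $v_ne^{V_n}\ge e^{V_n}-e^{V_{n-1}}$, which gives $1+\Psi(t)\ge e^{V_N-tS_N}$ for every $N$.

For the second, put $\beta_n=V_n-2tS_n\le\varphi(t)$. The indices with $v_n\ge4ta_n$ form an initial segment. On it $\beta_n-\beta_{n-1}\ge v_n/2$, so $v_ne^{\beta_n}\le4(e^{\beta_n}-e^{\beta_{n-1}})$. These terms sum to at most $4e^{\varphi(t)}$. The remaining terms sum to at most $4e^{\varphi(t)}\sum_nta_ne^{-tS_n}\le4e^{\varphi(t)}$. This proves the claim.

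Thus (9) holds if and only if $\int_0^1t^{d-1}\Psi(t)\,dt=\infty$. Since $S_n\ge a_1$, we have $\int_0^1t^{d-1}e^{-tS_n}dt\asymp S_n^{-d}$ uniformly in $n$. This gives (10). ∎

Next we consider the Poisson model. Let $\mu$ be a $\sigma$-finite measure on the nonempty bounded open convex subsets of $\mathbb R^d$. Take a Poisson process of pairs $(x,g)$ with intensity $dx\,\mu(dg)$, and let $\mathcal G$ be the union of the sets $x+\Theta g$. The two scenarios are defined as before, with constants uniform in $g$. Capacity now refers to the kernel

$$
k(x,y)=\exp\int\mathbb E\,|\Theta g\cap(\Theta g+x-y)|\,\mu(dg).
$$

**Theorem 3.3.** *In either scenario, every nonempty compact $K\subset\mathbb R^d$ satisfies*

$$
\operatorname{Cap}(K)\le\mathbb P(K\not\subset\mathcal G)\le C\operatorname{Cap}(K),
$$

*where $C$ depends only on $d$ and, in Scenario 1, on $\lambda$. In Scenario 2, or in Scenario 1 with bounded eccentricity, $\mathcal G=\mathbb R^d$ almost surely if and only if*

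$$
\int_0^1t^{d-1}\exp\Big(\int\big(|g|-t|\partial g|\big)_+\,\mu(dg)\Big)\,dt=\infty.
$$

For balls, this closes the gap between the conditions in [1].

*Proof of Theorem 3.3.* Choose restrictions $\mu_N\uparrow\mu$ with $\int|g|\,d\mu_N<\infty$. Let $\mathcal G_N$ and $k_N$ be the corresponding unions and kernels. Here $\mathbb EL_xL_y=k_N(x,y)$ exactly, so the proof of Theorem 2.1 gives the lower bound.

Let $w$ be the image of $|g|\,\mu_N(dg)$ under $g\mapsto r(g)/\kappa$. By (11) and (5), the expected number of sets of the $N$th process that contain $A$ is at least $\Phi_w(A)$. Split this process into $j$ independent processes with intensity $\mu_N/j$. Their unions satisfy the hypothesis of Lemma 4.1 with measures $w/j$. The factor in that lemma tends to $1$ as $j\to\infty$, so

$$
\mathbb P(K\not\subset\mathcal G_N)\le\mathbb P(K\not\subset D(w)).
$$

Steps 2 and 3 of the proof of Theorem 2.2 now apply, with $m=d$ and with integrals against $|g|\,\mu_N(dg)$ in place of sums. They give the upper bound with $C=(224\,d\kappa)^d$.

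By translation invariance, $\mathcal G=\mathbb R^d$ almost surely if and only if $\operatorname{Cap}([0,1]^d)=0$. Write $\varphi(t)$ for the exponent in the stated integral. If the integral converges, the uniform measure has finite energy by (12) and Lemma 4.2, as in the previous proof.

Suppose it diverges. Dividing $[0,1]^d$ into $\lceil1/t\rceil^d$ cubes shows that every $\sigma$ satisfies $\sigma\otimes\sigma(|x-y|_\infty\le t)\ge(t/2)^d$ for $0<t\le1$. By (11), $k(x,y)\ge e^{\varphi(C'|x-y|_\infty)}$ for a constant $C'$. Since $\varphi$ is nonincreasing,

$$
I(\sigma)\ge d\,2^{-d}\int_0^1t^{d-1}e^{\varphi(C't)}\,dt=\infty .
$$

So the capacity is zero. ∎

## 4. Proof of additional lemmas

The first lemma removes the need for a Markov property of the original sets. Its proof exchanges one set at a time, in the spirit of McDiarmid's comparison for percolation [13]. A related monotonicity for arcs on the circle is due to Huffer and Shepp [8].

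**Lemma 4.1.** *Let $K\subset\mathbb R^m$ be compact, and let $G_1,\dots,G_N$ be independent random sets whose intersections with $K$ are open in $K$. Let $w_1,\dots,w_N$ be finite measures such that $\mathbb P(A\not\subset G_n)\le e^{-\Phi_{w_n}(A)}$ for all nonempty compact $A\subset K$. Then*

$$
\mathbb P\Big(K\not\subset\bigcup_nG_n\Big)\le\prod_n\big(1+|w_n|^2e^{|w_n|}\big)\;\mathbb P\Big(K\not\subset D\big(\textstyle\sum_nw_n\big)\Big).
$$

*Proof of Lemma 4.1.* Take the sets $D_n=D(w_n)$ independent of each other and of the $G_n$. Their union has the law of $D(\sum w_n)$.

Fix a nonempty compact $A\subset K$ and a point $x_0\in A$. For a box $B$ not containing $A$, let $\xi(B)$ be the lexicographically first point of $A\setminus B$. Suppose that $A\subset D_n$ but no single box of that process contains $A$. Then the process has two distinct boxes $B,B'$ with $x_0\in B$, $A\not\subset B$ and $\xi(B)\in B'$. The boxes containing any given point have total intensity $|w_n|$. By Mecke's formula, the expected number of such pairs is at most $|w_n|^2$.

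The probability that no single box contains $A$ is $e^{-\Phi_{w_n}(A)}$. Also, $\mathbb P(A\not\subset D_n)\ge\mathbb P(x_0\notin D_n)=e^{-|w_n|}$. Therefore

$$
\mathbb P(A\not\subset G_n)\le e^{-\Phi_{w_n}(A)}\le\mathbb P(A\not\subset D_n)+|w_n|^2\le\big(1+|w_n|^2e^{|w_n|}\big)\,\mathbb P(A\not\subset D_n).
$$

The inequality between the two ends also holds for $A=\emptyset$. Apply it conditionally to the compact set

$$
A=K\setminus(D_1\cup\dots\cup D_{n-1}\cup G_{n+1}\cup\dots\cup G_N),
$$

which is independent of $G_n$ and $D_n$. This replaces $G_n$ by $D_n$ at the cost of the $n$th factor. Doing so for $n=1,\dots,N$ proves the lemma. ∎

The next lemma shows that shrinking the overlaps and cutting off their tails costs only a constant factor in the second moment. The grid estimate in its proof is standard; compare [14, 15].

**Lemma 4.2.** *Let $w$ be a finite measure on $(0,\infty)^m$, and put*

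$$
f(z)=\int(1-\|z\|_r)_+\,w(dr),\qquad F(z)=\int\frac{w(dr)}{1+\|z\|_r}.
$$

*For every $\eta\ge1$ and every probability measure $\sigma$ on $\mathbb R^m$,*

$$
\iint e^{F(x-y)}\,d\sigma\,d\sigma\le(14\eta)^m\iint e^{f(\eta(x-y))}\,d\sigma\,d\sigma .
$$

*Proof of Lemma 4.2.* For $b>0$ let $\mathcal E(b)=\iint e^{f(b(x-y))}d\sigma\,d\sigma$, which lies in $[1,e^{|w|}]$. We have $(1-\|z\|_r)_+=\int_0^1\mathbf 1\{\|z\|_r<u\}\,du$. A finite intersection of centered open axis-parallel boxes is again such a box. Expanding the exponential therefore gives

$$
e^{f(z)}=1+\int\mathbf 1\{z\in B\}\,\pi(dB)
$$

for a positive measure $\pi$ on these boxes.

Fix $B=\prod_i(-\beta_i,\beta_i)$, and partition $\mathbb R^m$ into half-open cells $Q$ with sides $\beta_i/\eta$. Two points of the same cell satisfy $\eta(x-y)\in B$. If $b(x-y)\in B$, the cell indices of $x$ and $y$ differ by at most $\lceil\eta/b\rceil$ in each coordinate. Applying Cauchy–Schwarz for each possible difference of indices gives

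$$
\sigma\otimes\sigma\{b(x-y)\in B\}\le\Big(\frac{2\eta}b+3\Big)^m\sum_Q\sigma(Q)^2\le\Big(\frac{2\eta}b+3\Big)^m\sigma\otimes\sigma\{\eta(x-y)\in B\}.
$$

Hence $\mathcal E(b)\le(2\eta/b+3)^m\,\mathcal E(\eta)$.

Let $Y$ have density $2y/(1+y)^3$ on $(0,\infty)$. Direct integration gives $\mathbb E(1-s/Y)_+=1/(1+s)$ for $s\ge0$, and $\mathbb E\log(1+Y)=3/2$. In particular $F(z)=\mathbb Ef(z/Y)$. By Jensen's inequality,

$$
\exp\big(F(z)-\mathbb E\log\mathcal E(1/Y)\big)\le\mathbb E\,\frac{e^{f(z/Y)}}{\mathcal E(1/Y)}.
$$

With $z=x-y$, the right side integrates to $1$ against $\sigma\otimes\sigma$. Since $2\eta Y+3\le3\eta(1+Y)$, we conclude that

$$
\iint e^{F(x-y)}\,d\sigma\,d\sigma\le e^{\mathbb E\log\mathcal E(1/Y)}\le(3e^{3/2}\eta)^m\mathcal E(\eta)\le(14\eta)^m\mathcal E(\eta).
$$

This is the stated bound. ∎

**Lemma 4.3.** *Let $g\subset\mathbb R^d$ be a nonempty bounded open convex set with volume $v$ and inradius $\rho$. In Scenario 1, let $r=r(g)$ list the sides of its bounding box. In Scenario 2, let all entries of $r(g)$ equal $C_d\rho$, for a suitable constant $C_d$. There is $\kappa\ge1$, depending only on $d$ and, in Scenario 1, on $\lambda$, such that for every compact $A\ni0$ and every $z\in\mathbb R^d$,*

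$$
|\{x:x+A\subset\Theta g\}|\ge v\Big(1-\kappa\max_{y\in A}\|y\|_r\Big),\tag{11}
$$

$$
\mathbb E\,|\Theta g\cap(\Theta g+z)|\le\frac v{1+\|z\|_r}.\tag{12}
$$

*In both scenarios, $g$ lies in a slab of width $2d\rho$, and*

$$
|\{x:x+A\subset\Theta g\}|\ge v\Big(1-\frac d\rho\max_{y\in A}|y|\Big).\tag{13}
$$

*Proof of Lemma 4.3.* Suppose that $c+R\subset\bar g$ and $A\subset tR$ with $0\le t<1$. By convexity,

$$
(1-t)g+tc+A\subset(1-t)g+t\bar g\subset g.
$$

So $|\{x:x+A\subset g\}|\ge(1-t)^dv\ge(1-dt)v$. The resulting bound $(1-dt)v$ is trivial for $t\ge1$. Taking $R$ to be the closed ball of radius $\rho$ proves (13) for every rotation of $g$, and hence (11) in Scenario 2. Taking $R=\prod_i[-r_i/(2\lambda),r_i/(2\lambda)]$ proves (11) in Scenario 1, with $\kappa=2d\lambda$.

Next suppose that $g$ lies in a slab of width $\ell$ with unit normal $u$, and put $s=|u\cdot z|/\ell$. If $s>0$ and $j=\lceil1/s\rceil$, then $g$ and $g+jz$ are disjoint. Thus $v=|g\setminus(g+jz)|\le j\,|g\setminus(g+z)|$, so $|g\cap(g+z)|\le v(1-1/j)$. It follows that

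$$
|g\cap(g+z)|\le v\,\frac{\mathbf 1\{s<1\}}{1+s},\tag{14}
$$

which is also true for $s=0$. Applying (14) in each coordinate direction proves (12) in Scenario 1.

By John's theorem, $\bar g$ contains an ellipsoid whose dilate by $d$ about its center contains $g$. The shortest semiaxis of this ellipsoid is at most $\rho$, so $g$ lies in a slab of width $2d\rho$. In Scenario 2, (14) then bounds the left side of (12) by $v\,\chi(|z|/(2d\rho))$, where

$$
\chi(t)=\mathbb E\,\frac{\mathbf 1\{t|\theta|<1\}}{1+t|\theta|}
$$

and $\theta$ is the first coordinate of a uniform unit vector. The function $\chi$ is nonincreasing. It satisfies $\chi(t)\le1-t\,\mathbb E|\theta|/2$ for $t\le1$, and $\chi(t)\le\mathbb P(|\theta|<1/t)=O(1/t)$ for large $t$. These three facts give $\chi(t)\le1/(1+c_dt)$ for all $t\ge0$, with some $c_d>0$. Hence (12) holds with $C_d=2d/c_d$. ∎
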